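# Instance Optimality of Online Random Forests under Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Online random forests are widely used on drifting streams, where their theory says least. We give a greedy online forest whose risk, on every input sequence and under every pattern of local drift, is within logarithmic factors of the minimax risk for that sequence and that pattern. This holds even against offline estimators that are told the smoothness of the posterior and how far it can move at each point during each interval of time. For posteriors that are only measurable, the same forest tracks slow local drift on every input process on which any online learner does.

## 1. Introduction

A random forest (Breiman, 2001) predicts by combining many randomized decision trees. Online versions, which grow their trees one observation at a time, are among the standard tools for learning from data streams (Saffari et al., 2009; Gomes et al., 2017).

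Denil et al. (2013) proved the first consistency theorem for such a forest, on i.i.d. data. They left rates of convergence open and set aside concept drift, the movement of the class posterior over time. Drift is a main reason for learning online, and it is hard to summarize with one number. One region of the input space may be stable while a second wanders and a third jumps. The inputs themselves may dwell in a region, abandon it and return. How much to remember, and at what spatial resolution, then varies with both place and time.

We therefore ask for optimality on each stream separately. Fix any sequence of inputs. Suppose an estimator is told a modulus of continuity for the posterior and, for every point and every interval of time, a bound on how far the posterior moves there. Let it also see all the labels, including future ones. We show that an online forest with none of this information, making greedy and irrevocable splits, matches the minimax risk of such estimators up to logarithmic factors. The result covers both classification error and posterior estimation. Its proof identifies that minimax risk, up to the same factors, with an explicit count of boxes in space and time.

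## 2. Related Work

Most online trees follow Domingos and Hulten (2000). A leaf scores some candidate splits on arriving data and eventually commits to one. Hulten et al. (2001) and Bifet and Gavaldà (2009) respond to drift inside the tree, the latter by giving each node its own adaptive window. Gomes et al. (2017) replace whole trees and weight them by accuracy. Amoukou et al. (2026) use trees with geometric lifetimes and compare the forest with a learner restarted at each change. Their guarantee assumes that suitably accurate trees are present in the pool.

Rates for online forests are known through the Mondrian forests of Lakshminarayanan et al. (2014), whose splits ignore the labels. Mourtada et al. (2020) prove minimax rates for i.i.d. data, and Mourtada et al. (2021) adapt to unknown smoothness by aggregating prunings. We draw candidates from the Mondrian distribution but let the labels choose among them. For arbitrary inputs and a fixed target, tree methods with optimal worst-case rates are given by Kpotufe and Orabona (2013) and, with adaptation to local regularity, by Liautaud et al. (2024).

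Adaptation to unknown drift is studied by Hanneke et al. (2015), Mazzetto and Upfal (2023) and Huang and Wang (2023). They measure drift globally and choose one window of past data at each step. Suk and Kpotufe (2023) adapt to spatially local shifts in contextual bandits, with rates that are optimal in the worst case over problems with a given number of shifts. We know of no earlier result that is optimal for each input sequence and each local drift pattern.

Our prediction rule is assembled from known parts. These are the specialists of Freund et al. (1997) and geometric windows (Hazan and Seshadhri, 2009; Daniely et al., 2015). The closest algorithms are those of Baby et al. (2021), who aggregate running means over dyadic time intervals, and Chatterjee and Goswami (2023), who aggregate over dyadic rectangles of a lattice. Our lower bound uses the method of Assouad (1983). What is new is the geometry that makes the upper and lower bounds meet on every instance, together with the control of greedily chosen cells.

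Our last theorem belongs to the programme of Hanneke (2021), which seeks rules that learn whenever learning is possible. Hanneke (2022) gives a consistent online rule under the condition on inputs that we use. Blanchard (2022) and Blanchard and Jaillet (2023) show that a strictly weaker condition suffices for a fixed target. We show that local drift makes the stronger condition necessary.

## 3. Online Random Forests with Local Windows

This section describes the algorithm, and Appendix A summarizes it in pseudo-code. Inputs lie in $[0,1]^D$, with the distance $|x-y|=\frac1D\sum_i|x_i-y_i|$. The diameter of a rectangle is thus its mean side length. There are $c\ge2$ classes, which we identify with the vertices of the probability simplex $\Delta\subset\mathbb R^c$. We write $\|\cdot\|$ for the Euclidean norm and $\ell(a,y)=\|a-y\|^2\le2$.

### 3.1 Forest Construction

The forest has $M\ge1$ trees, each with its own randomness. Every tree uses every data point, both for splitting and for prediction. The other parameters are a real number $\lambda\ge0$ and an integer $\beta\ge1$. No parameter depends on the length of the stream.

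### 3.2 Tree Construction

Nodes are rectangles. The root is $[0,1]^D$, and the two children of a node partition it. A node *sees* step $t$ if it contains the input $x_t$ and was created before that step. It continues to see data after it has been split. Splits are never revised.

### 3.3 Leaf Splitting Mechanism

On creation, a leaf draws $1+\operatorname{Poisson}(\lambda)$ independent candidate splits. Each picks a coordinate with probability proportional to the leaf's side length in that coordinate, and then a uniform threshold on that side.

After receiving a point, the leaf may split at any one of its candidates. It must split once it has received $\beta$ points. Subject to this, the timing and the choice may depend on the past in any way. Information gain, Gini impurity and Hoeffding tests are all covered.

The Poisson count and the forced split come from Denil et al. (2013). We have changed the candidate distribution, and our threshold $\beta$ does not grow with depth.

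### 3.4 Node Statistics

Let $\mathcal A_0$ consist of the root. For $k\ge1$, let $\mathcal A_k$ be the set of nodes of diameter at most $2^{-k}$ whose parent has diameter greater than $2^{-k}$. The nodes in each $\mathcal A_k$ are disjoint. A node $A$ is *voting* if it lies in some $\mathcal A_k$, and we put $\pi_A=2^{-k}$ for the least such $k$.

A voting node numbers the steps that it sees $1,2,3,\dots$. Its *windows* are the intervals $[j2^i,(j+1)2^i)$ of this local clock, for integers $i\ge0$ and $j\ge1$. Each window keeps the mean of the labels it has received, which is arbitrary in $\Delta$ while the window is empty. It also keeps a weight, initially $\pi_A$.

### 3.5 Prediction

A window is *awake* at step $t$ if its node sees $t$ and it contains that node's local time. The tree's estimate $\hat\eta_t$ is the weighted average of the means of the awake windows. When the label $Y_t$ arrives, each awake window with mean $a$ has its weight multiplied by
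$$\exp\big((\ell(\hat\eta_t,Y_t)-\ell(a,Y_t))/4\big),$$
and then adds $Y_t$ to its mean.

The forest averages the estimates of its trees. It predicts a class $g_t$ whose averaged probability is largest.

### 3.6 Memory Management

Finished windows are discarded, so a voting node holds at most $1+\log_2t$ histograms. The tree can also be bounded by never splitting leaves of diameter at most $2^{-m}$. Theorem 1 then remains valid for that $m$, since its proof uses no finer split. By Proposition 4, such a tree has $O(2^{mD})$ nodes in expectation, however long the stream.

## 4. Theory

Here we state the results and explain how they fit together. The proofs are in Appendix B.

Fix arbitrary inputs $x_1,\dots,x_T$. The posterior at time $t$ is a function $\eta_t:[0,1]^D\to\Delta$, and the labels are independent with $\mathbb E Y_t=\eta_t(x_t)$. Random inputs that are independent of the forest's randomness are covered by conditioning on them. We consider two losses,
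$$e_{1,t}=\max_j\eta_t^j(x_t)-\eta_t^{g_t}(x_t),\qquad e_{2,t}=\|\hat\eta_t-\eta_t(x_t)\|^2 .$$
The first is the excess error probability over the current Bayes classifier. For $q\in\{1,2\}$ the risk is $R_q(\eta)=\frac1T\sum_{t\le T}\mathbb E\,e_{q,t}$.

A *modulus* is a nondecreasing subadditive function $\omega:[0,\infty)\to[0,2]$ with $\omega(0)=0$ and $\omega(1)\ge1$. A *drift profile* is any assignment of a number $v(x,I)\in[0,2]$ to each point $x$ and each interval of times $I$. No regularity is required of $v$, and the value $2$ imposes no constraint. Let $\mathcal F(\omega,v)$ be the set of sequences $\eta=(\eta_t)$ that satisfy, for all $x,y,I$ and all $t,u\in I$,
$$\|\eta_t(x)-\eta_t(y)\|\le\omega(|x-y|),\qquad \|\eta_t(x)-\eta_u(x)\|\le v(x,I).$$
Our benchmark is
$$R_q^*=\inf\ \sup_{\eta\in\mathcal F(\omega,v)}R_q(\eta).$$
The infimum is over all randomized estimators that know $\omega$, $v$ and the inputs, and that see all $T$ labels before making any estimate.

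**Theorem 1.** *There is a constant $C=C(D,\lambda,\beta)$ with the following property. For every $T$, every input sequence, every modulus $\omega$, every drift profile $v$, every integer $m\ge0$ and $q\in\{1,2\}$, the forest satisfies*
$$\sup_{\eta\in\mathcal F(\omega,v)}R_q(\eta)\le C\Big[\omega(2^{-m})^q+R_q^*\Big(m+\log\frac e{R_q^*}\Big)^{q+1}\Big].$$
*In particular, if $\omega(h)=\min(2,Lh^s)$ with $L\ge1$ and $0<s\le1$, then*
$$\sup_{\eta\in\mathcal F(\omega,v)}R_q(\eta)\le C\,R_q^*\Big(\frac1s\log\frac{eL}{R_q^*}\Big)^{q+1}.$$

The forest does not use $v$, so we may take $v(x,I)$ to be the actual oscillation of the true posterior at $x$ during $I$. Note also that the logarithm is of $1/R_q^*$ and not of $T$. For any fixed modulus that is continuous at $0$, the forest's risk therefore tends to zero whenever the benchmark does, however slowly.

The first step of the proof turns the constraints into a distance on pairs $(t,x)$. Allow a move from $(t,x)$ to $(t,y)$ at cost $\omega(|x-y|)$. Allow a move from $(t,x)$ to $(u,x)$ at cost $v(x,I)$, for any $I$ containing $t$ and $u$. Let $d$ be the pseudometric given by the infimum of the costs of finite paths. Then $\mathcal F(\omega,v)$ is exactly the set of $\Delta$-valued functions that are $1$-Lipschitz for $d$.

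Although $v$ is arbitrary, the geometry of $d$ can always be described by boxes. Put $\varepsilon_k=\omega(2^{-k})$. Partition $[0,1]^D$ into dyadic cubes $Q$ of side $2^{-k}$, and fix any point $z_Q$ in each. For a given $Q$, set $t_0=1$ and let $t_{i+1}$ be the first $t>t_i$ with
$$d\big((t_i,z_Q),(t,z_Q)\big)>3\varepsilon_k .$$
If there is no such $t$, set $t_{i+1}=T+1$ and stop. The sets $[t_i,t_{i+1})\times Q$ are the *$k$-boxes*.

**Proposition 2.** *The $k$-boxes can be coloured with $2^{D+1}$ colours so that distinct boxes of one colour are at $d$-distance at least $\varepsilon_k/D$.*

Let $n(B)$ be the number of steps $t$ with $(t,x_t)\in B$, and define
$$\Gamma_k=\sum_{k\text{-boxes }B}\min\big(1,n(B)\varepsilon_k^2\big),\qquad \gamma_q=\frac1T\max\Big(1,\ \sup_{k\ge0}\varepsilon_k^{q-2}\Gamma_k\Big).$$
Since $\Gamma_k\le T\min(1,\varepsilon_k^2)$, we have $\gamma_q\le1$. The posterior can be perturbed independently on boxes of one colour, and this gives a lower bound.

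**Proposition 3.** $R_q^*\ge\gamma_q/(2^{D+7}D^2)$.

For the upper bound we need two properties of a tree. The first says that no greedy rule can fragment a small region into many cells.

**Proposition 4.** *Let $h=2^{-k}$, and let $W$ be a fixed rectangle with sides at most $6Dh$. Consider the nodes that meet $W$ and either belong to $\mathcal A_k$ or have diameter in $(h,2h]$. Their expected number is at most a constant $C(D,\lambda)$.*

The second says that the vote competes with any constant on any stretch of a node's history. A *run* of a voting node is a set of steps that are consecutive on its local clock.

**Proposition 5.** *Let $J_1,\dots,J_N\subseteq\{1,\dots,T\}$ be disjoint runs of nodes in $\mathcal A_k$, let $a_1,\dots,a_N\in\Delta$, and let $\theta\in(0,1]$. For every realization of the data and the tree,*
$$\sum_{i=1}^N\sum_{t\in J_i}\big(\ell(\hat\eta_t,Y_t)-\ell(a_i,Y_t)\big)\le36\,(N+\theta T)\Big(k+\log\frac e\theta\Big)^2 .$$

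Using one run for each box would be too costly. There can be very many boxes with few points, and each contributes much less than $1$ to $\Gamma_k$. We merge these into long runs, and charge the endpoints of the runs to well populated boxes at two adjacent scales.

**Proposition 6.** *For every $\eta\in\mathcal F(\omega,v)$, every $\rho\in[\gamma_q,1]$ and every integer $m\ge0$, the forest satisfies*
$$R_q(\eta)\le C(D,\lambda,\beta)\big[\varepsilon_m^q+\rho\,(m+\log(e/\rho))^{q+1}\big].$$

Propositions 3 and 6 give Theorem 1.

We finally drop continuity. Call an infinite sequence of Borel posteriors $(\eta_t)$ *slowly drifting* if the following hold for every $\delta>0$.

- There is a countable Borel partition of $[0,1]^D$ on each cell of which every $\eta_t$ oscillates by at most $\delta$.
- For each $x$, the times $1,\dots,T$ can be divided into $o(T)$ intervals on each of which $t\mapsto\eta_t(x)$ oscillates by at most $\delta$.

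The second requirement need not hold uniformly in $x$. Every fixed Borel posterior is slowly drifting. Let the inputs now be a random process $(X_t)$, independent of the learner's randomness. A learner *tracks* $\eta$ if $\frac1T\sum_{t\le T}e_{1,t}\to0$ almost surely.

**Theorem 7.** *The following are equivalent.*

1. *Some learner, which may see all the inputs but only past labels, tracks every slowly drifting sequence.*
2. *For all Borel sets $B_1\supseteq B_2\supseteq\cdots$ with empty intersection,*
$$\lim_{n\to\infty}\limsup_{T\to\infty}\frac1T\#\{t\le T:X_t\in B_n\}=0\quad\text{almost surely.}$$
3. *The forest tracks every slowly drifting sequence, and also $\frac1T\sum_{t\le T}e_{2,t}\to0$ almost surely for each of them.*

Statement 2 is Condition 1 of Hanneke (2021), who shows that every stationary process satisfies it. No density or mixing assumption is involved.

## 5. Examples

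This section illustrates the scope of Theorem 1 and its limits.

### 5.1 Explicit Rates

For $p\ge0$, with the convention $0^0=0$, define
$$V_p=\int_{[0,1]^D}\ \max_{1\le u_0<u_1<\cdots\le T}\ \sum_i\|\eta_{u_{i+1}}(x)-\eta_{u_i}(x)\|^p\,dx .$$
The cases $p=0,1,2$ measure abrupt, gradual and diffusive drift. Each is averaged over space. A change confined to one percent of the cube adds only $0.01$ to $V_0$.

**Corollary 8.** *Suppose that $\|\eta_t(x)-\eta_t(y)\|\le|x-y|^s$ for all $t,x,y$, where $0<s\le1$. For every input sequence and every $p\ge0$, the forest satisfies*
$$R_q(\eta)\le C(D,\lambda,\beta,s)\Big[T^{-\frac s{2s+D}}+(V_p/T)^{\frac s{(2+p)s+D}}\Big]^q\log^{q+1}(eT).$$

Without drift this is the classical minimax rate up to logarithms, attained here with splits that depend on the labels.

### 5.2 Advantage of a Forest

Different trees can be grown on different features. Give tree $j$ its own map from the raw inputs to $[0,1]^{D_j}$, such as a few coordinates or a few rescaled linear or quadratic combinations. Hold a single vote among the windows of all the trees, with the initial weights divided by $M$.

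The proof of Proposition 5 then applies to the pooled estimate, with $k+\log M$ in place of $k$ in the bound. The proof of Proposition 6 can then be run for the pooled estimate on any one of the trees. Hence Theorem 1 holds for all $M$ feature maps at once, with $\log M$ added inside the logarithmic factor. The constant depends on $D_j$ and not on the raw dimension.

### 5.3 Comparison to Offline

For $q=2$ at least one logarithm is necessary. Take constant inputs, $v=0$ and $\omega(h)=\min(2,h)$. The offline mean has risk at most $1/T$. With two classes and a uniform prior on the class probability, every online estimate has Bayes risk at least $1/(3(t+1))$ at step $t$. Its average risk is therefore of order at least $(\log T)/T$.

Averaging over time is also necessary. Let $D=1$ and $h=n^{-1/2}$. The stream shows the input $0$ with class 1 for $n$ steps, then the input $h$ with class 2 for $n$ steps, and then asks about $0$ again. There are two explanations.

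- The modulus is $\min(2,u)$, and the posterior changes only after step $n$. It is constant in space, so the answer is class 2.
- The modulus is $\min(2,2u/h)$, and there is no drift. The answer is class 1.

An estimator told which constraints apply can average the labels of the appropriate phase. Its squared error at the last step is at most $2/n$ throughout the corresponding class of posteriors. An uninformed online learner sees the same past in both cases, so its squared error at that step is at least $1/2$ in one of them.

## 6. Discussion and Future Work

Up to logarithms, a greedy online forest loses nothing by not knowing where, when or how fast the posterior drifts. It needs no drift detector and never rebuilds a subtree. It is enough for nodes at every scale to keep windows of every dyadic length and to vote.

The result has limits. The constants grow at least exponentially with dimension, and we show that greedy splitting is harmless without showing that it helps. The moduli cover smoothness up to Lipschitz only. Our guarantees concern time averages for a modified algorithm, so they do not contain the theorem of Denil et al. (2013). We have not evaluated the algorithm empirically.

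For posterior estimation, the price of being online and uninformed lies between one and three logarithms, and its exact order is open. A drift profile also cannot express that an old concept returns after an excursion. Finding an attainable benchmark for recurring concepts is a natural next problem.

## References

S. I. Amoukou, S. Mishra, and M. Veloso. Adaptive random forests from online learning and testing by betting. arXiv:2612.48424, 2026.

P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.

D. Baby, X. Zhao, and Y.-X. Wang. An optimal reduction of TV-denoising to adaptive online learning. *AISTATS*, 2021.

A. Bifet and R. Gavaldà. Adaptive learning from evolving data streams. *Intelligent Data Analysis (IDA)*, 2009.

M. Blanchard. Universal online learning: an optimistically universal learning rule. *COLT*, 2022.

M. Blanchard and P. Jaillet. Universal regression with adversarial responses. *Annals of Statistics*, 2023.

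L. Breiman. Random forests. *Machine Learning*, 2001.

S. Chatterjee and S. Goswami. Spatially adaptive online prediction of piecewise regular functions. *ALT*, 2023.

A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.

M. Denil, D. Matheson, and N. de Freitas. Consistency of online random forests. *ICML*, 2013.

P. Domingos and G. Hulten. Mining high-speed data streams. *KDD*, 2000.

Y. Freund, R. Schapire, Y. Singer, and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

H. M. Gomes et al. Adaptive random forests for evolving data stream classification. *Machine Learning*, 2017.

S. Hanneke. Learning whenever learning is possible: universal learning under general stochastic processes. *JMLR*, 2021.

S. Hanneke. Universally consistent online learning with arbitrarily dependent responses. *ALT*, 2022.

S. Hanneke, V. Kanade, and L. Yang. Learning with a drifting target concept. *ALT*, 2015.

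E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.

C. Huang and K. Wang. A stability principle for learning under non-stationarity. arXiv:2310.18304, 2023.

G. Hulten, L. Spencer, and P. Domingos. Mining time-changing data streams. *KDD*, 2001.

S. Kpotufe and F. Orabona. Regression-tree tuning in a streaming setting. *NIPS*, 2013.

B. Lakshminarayanan, D. M. Roy, and Y. W. Teh. Mondrian forests: efficient online random forests. *NIPS*, 2014.

P. Liautaud, P. Gaillard, and O. Wintenberger. Minimax-optimal and locally-adaptive online nonparametric regression. arXiv:2410.03363, 2024.

A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*, 2023.

J. Mourtada, S. Gaïffas, and E. Scornet. Minimax optimal rates for Mondrian trees and forests. *Annals of Statistics*, 2020.

J. Mourtada, S. Gaïffas, and E. Scornet. AMF: aggregated Mondrian forests for online learning. *JRSS B*, 2021.

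A. Saffari, C. Leistner, J. Santner, M. Godec, and H. Bischof. On-line random forests. *ICCV Workshops*, 2009.

J. Suk and S. Kpotufe. Tracking most significant shifts in nonparametric contextual bandits. *NeurIPS*, 2023.

## A. Algorithm pseudo-code

Each tree runs the following procedure.

```
create the root and draw its candidate splits
for t = 1, 2, ...
    receive x_t and follow its path from the root to a leaf
    for each voting node A on the path
        advance the clock of A
        open the windows that start now, each with weight pi_A
    output the weighted average of the means of the awake windows
    receive Y_t
    update the weight, then the mean, of each awake window
    discard the windows that have finished
    update the split statistics of the leaf
    if the leaf has received beta points, or its splitting rule fires
        split it at the candidate chosen by that rule
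        draw candidate splits for both children
```

## B. Proofs

### B.1 A note on notation

The letter $A$ denotes a node and $Q$ a dyadic cube. Logarithms are natural unless marked. The constant $C$ depends only on $D,\lambda,\beta$ and may change from line to line. Subadditivity and the normalization of $\omega$ give
$$2^{-k}\le\varepsilon_k\le2,\qquad \varepsilon_{k-1}\le2\varepsilon_k,\qquad \omega(2^{-k}/D)\ge\varepsilon_k/D. \tag{1}$$

### B.2 Preliminaries

If $g_t$ maximizes $\hat\eta_t$, then comparing the coordinates of the predicted class and the Bayes class gives
$$e_{1,t}\le\sqrt2\,\|\hat\eta_t-\eta_t(x_t)\|. \tag{2}$$
By (2) and convexity, upper bounds for the forest follow from bounds on $\|\hat\eta_t-\eta_t(x_t)\|^q$ for one tree. From now on $\hat\eta_t$ is the estimate of a single tree.

If $a,b\in\Delta$ are determined before $Y_t$ is drawn, then
$$\mathbb E\big[\ell(b,Y_t)-\ell(a,Y_t)\mid\text{past}\big]=\|b-\eta_t(x_t)\|^2-\|a-\eta_t(x_t)\|^2. \tag{3}$$

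We also use the standard regret bound for a running mean.

**Lemma 9.** *Let $y_1,\dots,y_n\in\Delta$ have running means $\bar y_i$, with $\bar y_0\in\Delta$ arbitrary. For every $a\in\Delta$,*
$$\sum_{i\le n}\big(\ell(\bar y_{i-1},y_i)-\ell(a,y_i)\big)\le2\log(en).$$

*Proof.* The best $a$ is $\bar y_n$. The usual update of a sum of squared deviations gives $\sum_i\|\bar y_n-y_i\|^2=\sum_i(1-1/i)\|\bar y_{i-1}-y_i\|^2$. The left side is therefore at most $\sum_i2/i$. ∎

### B.3 Proof of Proposition 2

The spatial moves of any path from $(t,x)$ to $(u,y)$ have total length at least $|x-y|$. By subadditivity,
$$d\big((t,x),(u,y)\big)\ge\omega(|x-y|). \tag{4}$$

Next we claim that, for $t\le t'\le u'\le u$ and any $z$,
$$d\big((t',z),(u',z)\big)\le d\big((t,z),(u,z)\big). \tag{5}$$
Take a path from $(t,z)$ to $(u,z)$ and replace every time along it by the nearest time in $[t',u']$. Spatial moves keep their cost. A move in time either becomes trivial or joins two times lying between its original endpoints. In the latter case the same interval $I$ can be used. The new path joins $(t',z)$ to $(u',z)$ and costs no more, which proves (5).

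Colour the box $[t_i,t_{i+1})\times Q$ by the parity of $i$ and the parities of the $D$ grid coordinates of $Q$. Consider points $(t,x)$ and $(u,y)$ in distinct boxes of one colour.

If the cubes differ, some coordinate of $x-y$ has absolute value at least $2^{-k}$. The claim then follows from (4) and (1).

If the cube $Q$ is the same, say with $t<u$, then $t<t_j<t_{j+1}\le u$ for some $j$. By (5) and the definition of $t_{j+1}$, we have $d((t,z_Q),(u,z_Q))>3\varepsilon_k$. Moving from $z_Q$ to $x$ or to $y$ costs at most $\varepsilon_k$, so $d((t,x),(u,y))>\varepsilon_k$. ∎

### B.4 Proof of Proposition 3

Fix $k$, and write $\varepsilon=\varepsilon_k$ and $r=\varepsilon/(4D)\le1/2$. Choose a colour whose boxes contribute at least $2^{-D-1}\Gamma_k$ to $\Gamma_k$. For each box $B$ of that colour with $n(B)>0$, set
$$\varphi_B=\Big(1-\frac{d(\cdot,B)}r\Big)_+,\qquad \tilde n_B=\sum_t\varphi_B(t,x_t)^2,\qquad a_B=\frac{\min(\varepsilon,\tilde n_B^{-1/2})}{4D}.$$
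Then $\tilde n_B\ge n(B)$ and $a_B\le r$. By Proposition 2, the sets $\{\varphi_B>0\}$ are disjoint.

For signs $\sigma_B=\pm1$, let $g=\sum_B\sigma_Ba_B\varphi_B$. Each summand is $1$-Lipschitz for $d$. If $\varphi_B(\xi)>0$ and $\varphi_{B'}(\xi')>0$ with $B\ne B'$, then
$$|g(\xi)-g(\xi')|\le2r-d(\xi,B)-d(\xi',B')\le d(\xi,\xi'),$$
because $d(B,B')\ge2r$. Hence $g$ is $1$-Lipschitz, and
$$\eta=\big(\tfrac{1+g}2,\tfrac{1-g}2,0,\dots,0\big)\in\mathcal F(\omega,v).$$

Draw the signs independently and uniformly. Fix all of them except $\sigma_B$, and put $b_t=a_B\varphi_B(t,x_t)\le1/2$. The Kullback–Leibler divergence between the two resulting laws of the whole label sequence is
$$\sum_tb_t\log\frac{1+b_t}{1-b_t}\le4a_B^2\tilde n_B\le\frac14 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

For any estimate at step $t$, the losses $e_{q,t}$ under the two signs sum to at least $b_t^q$. The expected loss, averaged over $\sigma_B$, is therefore at least $b_t^q/4$. Since $\varphi_B^q\ge\varphi_B^2$, the steps with $\varphi_B(t,x_t)>0$ contribute at least
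$$\frac{\tilde n_Ba_B^q}4\ \ge\ \frac{\varepsilon^{q-2}\min(1,\tilde n_B\varepsilon^2)}{64D^2}\ \ge\ \frac{\varepsilon^{q-2}\min(1,n(B)\varepsilon^2)}{64D^2}.$$
These sets of steps are disjoint for different $B$. Summing gives $TR_q^*\ge\varepsilon^{q-2}\Gamma_k/(2^{D+7}D^2)$.

The same two-point argument with the constant functions $g=\pm1/(4\sqrt T)$ gives $TR_q^*\ge1/64$. ∎

### B.5 Proof of Proposition 4

The case $k=0$ is trivial, so let $k\ge1$. Put $\delta=e^{-\lambda}/(8D^2(2\lambda+3))$. If $A$ meets $W$ and $A\cap W$ has sides $w_1,\dots,w_D$, let
$$\Phi(A)=\prod_i\Big(1+\frac{w_i}{\delta h}\Big).$$
Otherwise let $\Phi(A)=0$. Define the nondecreasing function $G$ by $G(a)=2-h/a$ for $a>h$ and $G(a)=1/2$ for $a\le h$. Our potential is $\Psi(A)=\Phi(A)\,G(\operatorname{diam}A)$.

Call $A$ *large* if $a=\operatorname{diam}A>h$. For a large node, let $Z_A$ be the maximum, over its candidates, of the total potential of the two children. We claim that, conditionally on the history before the candidates of $A$ are drawn,
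$$\mathbb EZ_A\le\Psi(A)-\delta\,\Phi(A)\,h/a. \tag{6}$$

We may assume that $A$ meets $W$. The children of a candidate have total $\Phi$ equal to $(1+\zeta)\Phi(A)$. Here $\zeta=\delta h/(\delta h+w_i)$ if the candidate cuts $A\cap W$ in coordinate $i$, which has probability $w_i/(Da)$. If it misses $A\cap W$, then $\zeta=0$. Thus $\mathbb E\zeta\le\delta h/a$, and the sum of $\zeta$ over all candidates has mean at most $(1+\lambda)\delta h/a$.

Let $a'\le a$ be the largest diameter of a child of any candidate. With probability at least $e^{-\lambda}/(2D)$ there is exactly one candidate, and it falls in the middle half of a longest side. In that case $a'\le a(1-1/(4D))$, so $G(a)-G(a')\ge h/(4Da)$, whether or not $a'>h$.

Since $G\le2$, we have $Z_A\le\Phi(A)\big(G(a')+2\sum\zeta\big)$. Therefore
$$\mathbb EZ_A\le\Phi(A)\Big[G(a)-\frac ha\Big(\frac{e^{-\lambda}}{8D^2}-2(1+\lambda)\delta\Big)\Big],$$
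which is (6).

Now consider the tree at any finite time, when its number of nodes is bounded. Apart from the root, every large node and every node of $\mathcal A_k$ is a child of a large node. Whichever candidates were chosen,
$$\sum_{A\text{ large}}\Psi(A)+\sum_{A\in\mathcal A_k}\Psi(A)\le\Psi(\text{root})+\sum_{A\text{ large}}Z_A .$$
Take expectations, applying (6) to the nodes in order of creation. This gives
$$\mathbb E\Big[\frac12\sum_{A\in\mathcal A_k}\Phi(A)+\delta\sum_{A\text{ large}}\frac{h\,\Phi(A)}{\operatorname{diam}A}\Big]\le2\Big(1+\frac{6D}\delta\Big)^D .$$
Every node counted in the proposition contributes at least $\delta/2$ to the bracket. The bound does not depend on time, so it extends to an infinite stream by monotone convergence. ∎

### B.6 Proof of Proposition 5

The function $a\mapsto\exp(-\|a-y\|^2/4)$ is concave where $\|a-y\|^2\le2$, and hence on $\Delta$. By Jensen's inequality, an update never increases the total weight of the awake windows.

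A node that has seen $n$ steps has opened at most $2n$ windows. The values $\pi_A$ along any path sum to at most $2$. The initial weights of all windows opened by time $T$ therefore sum to at most $4T$.

For a window $E$, let $\pi_E$ be its initial weight. Let $r_E$ be the loss of the tree minus the loss of the window's running mean, summed over the steps up to $T$ at which $E$ is awake. Counting finished windows at their last weight, we obtain
$$\sum_E\pi_E\exp(r_E/4)\le4T. \tag{7}$$

Write $\Lambda=k+\log(e/\theta)\ge1$, and note that $\log(en)\le\Lambda+\theta n$ for every $n\ge1$. A run of length $n\ge1$ is a disjoint union of windows, at most two of each length, and hence of at most $3\log(en)$ windows. The runs have total length at most $T$. So together they consist of $K\le3(N+\theta T)\Lambda$ windows.

Each of these windows has $\pi_E\ge2^{-k}$. The inequality $u\le\log z+\exp(u)/z$, with $z=2^k/\theta$, gives
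$$r_E/4\le\Lambda+\theta\pi_E\exp(r_E/4).$$
By (7), the sum of $r_E$ over the $K$ windows is at most $4K\Lambda+16\theta T$.

By Lemma 9, the running means of these windows lose at most $2K\Lambda+2\theta T$ more than the constants $a_i$. The total is at most $6K\Lambda+18\theta T\le36(N+\theta T)\Lambda^2$. ∎

### B.7 Proof of Proposition 6

Call a $k$-box *heavy* if $n(B)\varepsilon_k^2\ge1$, and *light* otherwise. There are at most $\Gamma_k$ heavy $k$-boxes, and at most $\Gamma_k/\varepsilon_k^2$ steps fall in light $k$-boxes. Put
$$\Lambda=m+\log(e/\rho)\ge m+1,\qquad \theta_k=\rho\,(\varepsilon_k/2)^{2-q}\le\rho .$$
From (1) and $\rho\ge\gamma_q$ we get, for $0\le k\le m$,
$$\Gamma_k\le2T\theta_k,\qquad \Gamma_{k-1}\le4T\theta_k\ \ (k\ge1),\qquad 1\le2T\theta_0,\qquad k+\log(e/\theta_k)\le2\Lambda. \tag{8}$$

**Choosing the runs.** For $A\in\mathcal A_k$ with $k<m$, let $U_k(A)$ be the union of the time intervals of the heavy $k$-boxes whose cubes meet $A$. For $A\in\mathcal A_m$, let $U_m(A)=\emptyset$.

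For $k\ge1$, a node $A\in\mathcal A_k$ has a unique ancestor $A^+\in\mathcal A_{k-1}$, possibly $A$ itself. Define
$$S_k(A)=U_{k-1}(A^+)\setminus U_k(A)\quad(1\le k\le m),\qquad S_0(\text{root})=\{1,\dots,T\}\setminus U_0(\text{root}).$$

Say that a heavy box is *attached* to $A\in\mathcal A_k$ if it is a $k$-box whose cube meets $A$, or a $(k-1)$-box whose cube meets $A^+$. Cut the time axis at both ends of every attached box. Then $S_k(A)$ is a union of some of the resulting pieces. For each such piece, the steps in it that are seen by $A$ form a *run of level $k$*. Runs of the same level are disjoint.

**Counting the runs.** Let $N_k$ be the number of runs of level $k$. We have $N_0\le1+2\Gamma_0$. For $k\ge1$, a node with $u$ attached boxes has at most $3u$ runs, since it has none when $u=0$.

Fix a heavy box of scale $k-1$ or $k$. The sides of $A^+$ are at most $D2^{-k+1}$. So all the nodes $A\in\mathcal A_k$ to which this box is attached lie in a fixed cube of side at most $6D2^{-k}$. By Proposition 4 their expected number is at most $C$. With (8), this gives
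$$\mathbb EN_k\le CT\theta_k\qquad(0\le k\le m). \tag{9}$$

**Steps in no run.** Given $t$, let $k\le m$ be the least index for which one of two things happens: no node of $\mathcal A_k$ sees $t$, or the node $A\in\mathcal A_k$ that sees $t$ has $t\notin U_k(A)$. In the second case $t$ lies in a run of level $k$.

In the first case $k\ge1$, and the leaf receiving $x_t$ has diameter in $(2^{-k},2^{-k+1}]$. It lies within a node of $\mathcal A_{k-1}$ that meets the cube of a heavy $(k-1)$-box. By Proposition 4, applied to the same enlarged cubes, the expected number of such leaves is at most $C\Gamma_{k-1}$. Each receives at most $\beta$ points before it is split. So the expected number of steps in no run is at most $CmT\rho$. Each of them has $\|\hat\eta_t-\eta_t(x_t)\|^q\le2$.

**Bias on a run.** Consider a run of level $k\ge1$ at the node $A$. Its piece of time lies within the interval $[t_i,t_{i+1})$ of a heavy $(k-1)$-box whose cube $Q$ meets $A^+$. Choose such a box by a fixed rule, and assign to the run the constant $a=\eta_{t_i}(z_Q)$. For $t$ in the run we have $|x_t-z_Q|\le2\cdot2^{-k+1}$, so
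$$\|a-\eta_t(x_t)\|\le3\varepsilon_{k-1}+2\varepsilon_{k-1}\le10\varepsilon_k .$$
At level $0$ any constant satisfies this bound, because $\varepsilon_0\ge1$.

If $k<m$, every step of the run lies outside $U_k(A)$, and so falls in a light $k$-box. The runs of level $k$ therefore contain at most $n_k$ steps, where $n_k=\Gamma_k/\varepsilon_k^2$ for $k<m$ and $n_m=T$.

**Error at one level.** Let $H_k$ be the expected sum of $\|\hat\eta_t-\eta_t(x_t)\|^2$ over the steps in runs of level $k$. The boxes are deterministic. Hence the tree before step $t$ determines whether $t$ lies in such a run, and also the constant assigned to that run. We may thus use (3). Combining it with Proposition 5 at $\theta=\theta_k$, and with (8) and (9), gives
$$H_k\le CT\theta_k\Lambda^2+100\,\varepsilon_k^2n_k .$$
In particular $H_k\le CT\theta_k\Lambda^2$ for $k<m$.

**Summing the levels.** For $q=2$ we have $\theta_k=\rho$, so
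$$\sum_{k\le m}H_k\le CT\rho\Lambda^3+100\,T\varepsilon_m^2 .$$

For $q=1$ we have $\theta_k=\rho\varepsilon_k/2$. By the Cauchy–Schwarz inequality, the expected sum of $\|\hat\eta_t-\eta_t(x_t)\|$ over level $k$ is at most $\sqrt{n_kH_k}$. For $k<m$ we have $n_k\le T\rho/\varepsilon_k$, so this is at most $CT\rho\Lambda$. For $k=m$ it is at most
$$CT\sqrt{\rho\varepsilon_m\Lambda^2+\varepsilon_m^2}\le CT(\varepsilon_m+\rho\Lambda^2).$$

Errors are nonnegative, so overlap between levels does no harm. Adding the steps in no run and dividing by $T$ proves the proposition. ∎

### B.8 Proof of Theorem 1 and Corollary 8

Apply Proposition 6 with $\rho=\max(\gamma_q,R_q^*)$. This is at most $1$, since the uniform estimate has both losses at most $1$. By Proposition 3, $R_q^*\le\rho\le CR_q^*$, which gives the first bound of Theorem 1. For the second, take $m=\lceil s^{-1}\log_2(L/R_q^*)\rceil$.

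For the corollary, let $\omega(h)=\min(2,h^s)$, and let $v(x,I)$ be the oscillation of $t\mapsto\eta_t(x)$ on $I$. Choose each $z_Q$ so that the integrand of $V_p$ at $z_Q$ is at most its mean over $Q$.

Whenever $t_{i+1}\le T$, the interval $[t_i,t_{i+1}]$ contains two times at which the posteriors at $z_Q$ differ by more than $\varepsilon_k$. Hence there are at most $\varepsilon_k^{-D/s}(1+V_p\varepsilon_k^{-p})$ boxes of scale $k$.

Let $r$ be the quantity in square brackets in the corollary. If $\varepsilon_k>r$, this count gives $\Gamma_k\le2Tr^2$. If $\varepsilon_k\le r$, we use $\Gamma_k\le T\varepsilon_k^2$. In both cases $\varepsilon_k^{q-2}\Gamma_k\le2Tr^q$. Also $r^q\ge1/T$, so $\gamma_q\le2r^q$. Now apply Proposition 6 with $\rho=\gamma_q\ge1/T$ and $m=\lceil s^{-1}\log_2T\rceil$. ∎

### B.9 Extension to Measurable Posteriors

We prove Theorem 7. Statement 3 clearly implies statement 1.

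**Statement 2 implies statement 3.** Fix a slowly drifting sequence and $\delta>0$. Let $P_1,P_2,\dots$ be the corresponding partition, and let $\mu=\sum_t2^{-t}\operatorname{Law}(X_t)$.

By inner regularity there are compact sets $K_{i,n}\subseteq P_i$, increasing in $n$, whose union over $n$ contains $\mu$-almost all of $P_i$. Let $B_n$ be the complement of $\bigcup_{i\le n}K_{i,n}$. These sets decrease to a $\mu$-null set, which the stream almost surely never visits. Statement 2, applied after removing that set, shows that the upper frequency $\nu_n$ of visits to $B_n$ tends to $0$ almost surely.

Fix $n$. Choose $k$ so that the disjoint compact sets $K_{1,n},\dots,K_{n,n}$ are more than $2^{-k}$ apart. By Proposition 4, applied to every dyadic cube of scale at most $k$, there are almost surely finitely many nodes of diameter greater than $2^{-k}$. So $\mathcal A_k$ is finite. Because splits are forced, its nodes see all but finitely many steps.

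Each $A\in\mathcal A_k$ meets at most one of the compact sets. Choose $z_A$ in that set, or arbitrarily if there is none.

Let $w$ be a power of two. Take as runs the windows of length $w$ that the nodes of $\mathcal A_k$ have completed by time $T$. There are at most $T/w$ of them, and the number of steps that they omit stays bounded as $T\to\infty$. To a window of $A$ that starts at step $u$, assign the constant $\eta_u(z_A)$.

By the second requirement of slow drift, $\eta_t(z_A)$ stays within $\delta$ of this constant in all but $o(T)$ of the windows. In each window where it does, the constant is within $2\delta$ of $\eta_t(X_t)$ whenever $X_t\notin B_n$. The loss $\ell(\cdot,y)$ is $3$-Lipschitz on $\Delta$. So Proposition 5 with $\theta=1/w$ gives, almost surely,
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\big(\ell(\hat\eta_t,Y_t)-\ell(\eta_t(X_t),Y_t)\big)\le\frac{72(k+\log(ew))^2}w+6\delta+2\nu_n .$$
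Let $w\to\infty$, then $n\to\infty$, and then $\delta\to0$ along a sequence. The left side is at most $0$ almost surely.

By (3), each summand differs from $\|\hat\eta_t-\eta_t(X_t)\|^2$ by a bounded martingale difference. The strong law for martingales shows that the average squared error tends to $0$. Convexity and (2) then give statement 3.

**Statement 1 implies statement 2.** Suppose that statement 2 fails for the sets $B_n$. Then there are $\delta>0$ and an event of probability at least $\delta$ on which every $B_n$ has upper frequency greater than $\delta$.

Starting from $n_1=1$, choose $T_j$ and then $n_{j+1}>n_j$ so large that each of the following fails on a part of this event of probability at most $\delta2^{-j-2}$.

- For some $T\in[j,T_j]$, more than $\delta T$ of the first $T$ inputs lie in $B_{n_j}$.
- None of the first $T_j$ inputs lies in $B_{n_{j+1}}$.

Let $P_j=B_{n_j}\setminus B_{n_{j+1}}$. Call $t$ *exposed* if $X_t\in P_j$ and $t\le T_j$ for some $j$. With probability at least $\delta/2$, the exposed steps have upper density at least $\delta$.

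For $\sigma\in\{1,2\}^{\mathbb N}$, let $\eta_t(x)$ be the point mass on class $\sigma_t$ when $x\in P_j$ and $t\le T_j$ for some $j$. Otherwise let it be the point mass on class 1. Every $\eta_t$ is constant on each $P_j$ and on the complement of their union. At each $x$ the posterior changes finitely often. The sequence is therefore slowly drifting.

Suppose that a learner tracks all these sequences, and draw the $\sigma_t$ as independent fair coins. By Fubini's theorem and bounded convergence, the conditional expectation of $\frac1T\sum_{t\le T}e_{1,t}$ given the inputs tends to $0$ almost surely. But $\sigma_t$ is independent of everything the learner has seen before step $t$. Its conditional expected loss at each exposed step is thus at least $1/2$, which is a contradiction. ∎
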